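# Minimum Cost Resilient Co-Design without Strong Structural Fixed Modes: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popli, Pequito, Kar, Aguiar and Ilić seek the cheapest actuators, sensors and links that keep every regular realization of a structured descriptor system free of fixed modes after $k$ failures. Their main theorem prescribes $k+1$ copies of $d$ dedicated loops, where $d$ is the number of rows missed by the pivots of a stair form. This theorem cannot be proved at full strength, because it is false. If costs are positive, $k\ge1$ and $d\ge2$, then a shared backup loop always gives a cheaper design. We give a short, self-contained proof of a corrected version. The prescribed design is always feasible. For homogeneous costs, and under a maximality and regularity assumption that replaces the original one, it is optimal exactly when $k=0$ or $d\le1$. For heterogeneous costs, under a stronger condition on disjoint forts, we determine the optimum when $k\le1$ or $d=1$.

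## I. Introduction

In a large interconnected system, the designer often knows which variables interact but not how strongly. Each actuator receives only some of the measurements, and devices and links may fail. One then wants an inexpensive architecture that has no fixed modes [2] for any admissible parameter values, even after several failures. Popli et al. [1] pose this problem for descriptor systems whose entries are zero, nonzero or arbitrary. Their main result is Theorem 9, and Theorems 5 and 7 are its homogeneous-cost forms. Their argument, the only one we know of, passes through ramp structures, separate actuator and sensor problems, the Anderson–Clements rank test [3], and a pairing called index-mates.

Strong structural controllability goes back to Mayeda and Yamada [4]. The link between guaranteed full rank and triangular submatrices is due to Hershkowitz and Schneider [5]. Jia et al. [6, Thm. 11] treat patterns with three symbols, and Trefois and Delvenne [7] relate the subject to zero forcing. Shali et al. [8] study descriptor patterns and note that regularity obstructs the necessity of rank conditions.

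Our lower bounds adapt known ideas from zero forcing. Forts come from Fast and Hicks [9], and Cameron et al. [10, Prop. 6.3] obtain null vectors from disjoint forts. Brown et al. [11, Lemma 2.5, Prop. 2.10] prove graph versions of the two failure counts used below; see also [12]. For numerically specified systems, Pequito et al. [13] observe that repeating a minimum actuator set need not be optimal. Our shared loop applies the familiar idea of a parity check. We have not seen it used for this co-design problem.

This note makes three contributions.

1. We prove that the design of [1] is feasible by reading off one coefficient of a determinant. The same computation shows that, with positive costs, it is never optimal when $k\ge1$ and $d\ge2$.
2. For homogeneous costs, and under Assumption R below, we prove optimality in all remaining cases by a short count. Neither ramp structures, nor the test of [3], nor index-mates are needed.
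3. For heterogeneous costs, and under a condition on disjoint forts, we solve the problem when $k\le1$ or $d=1$.

No result of [1] is used. Our numbering follows its arXiv text, which includes an "Assumption 1" and refers to a corrigendum that we have not seen. The four small counterexamples below all satisfy that assumption.

Section II states the problem and the claim of [1]. Section III presents the results, Section IV gives examples, and Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

Consider
$$E\dot x=Ax+Bu,\qquad y=Cx,\qquad u=Ky,\qquad x\in\mathbb R^n .$$
A *pattern* $\bar Z$ has entries $0$ (zero), $\times$ (nonzero) and $\otimes$ (arbitrary), and $[\bar Z]$ is the set of its real realizations. Given $\bar E$ and $\bar A$, put
$$\mathcal M=\{A-\lambda E:\ E\in[\bar E],\ A\in[\bar A],\ \det(A-sE)\not\equiv0,\ \lambda\in\mathbb C\}.$$
The pattern $\bar A^\lambda$ agrees with $\bar A$ where $\bar E$ is $0$, and is $\otimes$ elsewhere. Every $M\in\mathcal M$ is therefore zero where $\bar A^\lambda$ is $0$, and nonzero where $\bar A^\lambda$ is $\times$.

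A *design* is a triple $(\bar B,\bar C,\bar K)$ of $\{0,\times\}$ patterns with $(k+1)n$ available actuators (columns of $\bar B$) and $(k+1)n$ available sensors (rows of $\bar C$). The nonzero entries of $\bar K$ are *links*. A device is *dedicated* if it has exactly one nonzero entry, and *linked* if some link meets it.

**Definition 1.** A design has *no selective strong structural fixed modes* (no SSSFM) if, for all $M\in\mathcal M$, $B\in[\bar B]$ and $C\in[\bar C]$, some real $K$ supported on the links satisfies $\det(M+BKC)\ne0$. It is *$k$-resilient* if this remains true after any deletion of at most $k$ actuators, sensors and links in total. ◇

This is the standard meaning of a fixed mode, and the one used in [1, Prop. 1]. Read literally, [1, Def. 5] requires singularity for only one gain, which would make every open-loop eigenvalue fixed.

As in [1], actuation and sensing costs depend only on the state. Each $\times$ in row $i$ of $\bar B$ costs $b_i$, and each $\times$ in column $j$ of $\bar C$ costs $c_j$. The link from sensor $q$ to actuator $p$ costs $w_{pq}$. Throughout, all costs are positive. They are *homogeneous* if $b_i\equiv b$, $c_j\equiv c$ and $w_{pq}\equiv w$.

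$\mathcal P_1$ *(actuation).* Find a cheapest $\bar B$ such that, after any deletion of at most $k$ columns, $[M\ \ B]$ has rank $n$ for all $M\in\mathcal M$ and all realizations $B$. This is the rank test for R-controllability [14].

$\mathcal P_2$ *(sensing).* Solve the transposed problem for $\bar C$.

$\mathcal P_3$ *(co-design).* Find a cheapest $k$-resilient design.

**Definition 2.** A *triangle* of size $r$ in $\bar Z$ is a sequence of positions $(i_1,j_1),\dots,(i_r,j_r)$ such that $\bar Z_{i_aj_a}=\times$ for all $a$, and $\bar Z_{i_aj_{a'}}=0$ whenever $a<a'$. ◇

The rows of a triangle are distinct, as are its columns, and every subsequence is again a triangle.

The triangles in [1] come from *stair forms*. The rows and columns of $\bar A^\lambda$ are permuted, and the rows are grouped into consecutive steps. Step $a$ vanishes to the right of column $\ell_a$, where $0=\ell_0<\ell_1<\ell_2<\cdots$. Its *step difference* is its block in columns $\ell_{a-1}+1,\dots,\ell_a$. We count only steps whose difference is nonzero. A *pivot* is a $\times$ chosen from a step difference, at most one per step, so the pivots form a triangle.

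Assumption 1 of [1] requires a column in each step difference such that, whatever values it takes, the other columns can be chosen proportional to it. It holds whenever each step difference is a single row or column containing a $\times$.

Fix any triangle of size $r$ in $\bar A^\lambda$. Let $I$ and $J$ be the sets of rows and columns that it misses, and let $d=n-r$. If $d=0$, every $M\in\mathcal M$ is nonsingular and the empty design is optimal. We assume $d\ge1$ from now on.

**Definition 3.** A *loop* is an actuator, a sensor and a link between them. Distinct loops share no component. A *layer* consists of $d$ loops that have one dedicated actuator at each state in $I$ and one dedicated sensor at each state in $J$, paired in any way. A *replicated design* consists of $k+1$ layers. ◇

In these terms, [1, Thms. 5, 7 and 9] assert that the replicated design solves $\mathcal P_3$ when the pivots have the largest total cost and the pairing is by index-mates. For homogeneous costs they also assert a converse: every solution consists of solutions to $\mathcal P_1$ and $\mathcal P_2$, linked by index-mates. We allow every triangle and every pairing, so we do not need the selection rules of [1].

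## III. Feasibility and Optimality of the Co-Design

Feasibility follows from a single observation.

**Lemma 1.** Suppose that a design contains $d$ loops whose actuators act only on $I$ and whose sensors read only $J$. Let $B_0$ and $C_0$ be the resulting $d\times d$ blocks of $B$ and $C$. If both are nonsingular in every realization, then the design has no SSSFM. ◇

The lemma does not require dedicated devices, and this permits a saving. For $k\ge1$, modify the last layer of a replicated design as follows. Discard all its loops but one. Let the remaining actuator act on all of $I$, and let the remaining sensor read all of $J$. We call the result the *merged design*.

**Theorem 1 (Feasibility).** For all patterns, triangles and pairings, the replicated design is $k$-resilient. For $k\ge1$ the merged design is also $k$-resilient. It has the same actuation and sensing costs, and it omits $d-1$ of the links. Consequently, if $k\ge1$ and $d\ge2$, the replicated design does not solve $\mathcal P_3$. ◇

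**Remark 1.** Taking the layers from different triangles of the same size, as [1, Thm. 6] allows, does not avoid this conclusion. Replacing every layer by the one with the least actuation and sensing cost, on the same links, does not increase the total. ◇

For optimality, the triangle must be as large as possible, and regularity must not exclude the realizations that would demonstrate this. The following assumption expresses both requirements. Examples 4 and 5 show that Assumption 1 of [1] cannot take its place.

**Assumption R.** There is an $n\times n$ pattern $\bar Q$ with $[\bar Q]\subseteq\mathcal M$ that has no triangle of size greater than $r$.

**Proposition 1.** Suppose that every pair in $[\bar E]\times[\bar A]$ is regular, as happens when $\bar E$ is diagonal with diagonal entries $\times$. Then Assumption R holds in each of the following cases.

1. The triangle has one pivot in every step of a stair form with the largest possible number of steps.
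2. The triangle has maximum size in $\bar A^\lambda$, and no position has both $\bar E_{ij}=\times$ and $\bar A_{ij}=0$. ◇

Call a nonempty set $F$ of rows of a pattern a *fort* if no column, restricted to $F$, consists of a single $\times$ with all other entries $0$. The next lemma is essentially known [5], [6], [10], and we include its short proof.

**Lemma 2.** Let $\bar Z$ be a pattern with $n$ rows.

1. Given pairwise disjoint forts, there is a realization in which the rows of each of these forts sum to zero.
2. If $\bar Z$ has no fort, then it has a triangle of size $n$. ◇

**Lemma 3.** The following statements and their analogues for sensors hold.

1. In a $k$-resilient design, the linked actuators alone are feasible for $\mathcal P_1$.
2. Under Assumption R, every $\bar B$ that is feasible for $\mathcal P_1$ has at least $d+k$ nonzero columns. ◇

A replicated design has $(k+1)d$ loops. This number equals the bound $d+k$ precisely when $k(d-1)=0$, which gives the corrected theorem.

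**Theorem 2 (Homogeneous costs).** Let the costs be homogeneous, and let Assumption R hold. The replicated design solves $\mathcal P_3$ if and only if $k=0$ or $d=1$. In these cases every solution consists of exactly $d+k$ loops with dedicated devices, and its $\bar B$ and $\bar C$ solve $\mathcal P_1$ and $\mathcal P_2$. ◇

For $k=0$ and under Assumption R, this proves the sufficiency part of [1, Thm. 5], with an arbitrary pairing. It also proves the necessity part, except for the assertion that paired devices are index-mates of a common set of pivots. Example 4 refutes that assertion.

The same example shows that heterogeneous costs need a further hypothesis, even when $k=0$ and $d=1$. Write $b(I)=\sum_{i\in I}b_i$ and $c(J)=\sum_{j\in J}c_j$. Let $\mu$ be the least total cost of $d+k$ links no two of which share a device.

**Theorem 3 (Heterogeneous costs).** Let $[\bar Q]\subseteq\mathcal M$. Suppose that there are pairwise disjoint forts $F_i$ of $\bar Q$, for $i\in I$, such that $i$ is a member of $F_i$ of least actuation cost. Suppose the same for $J$, $\bar Q^{\mathsf T}$ and the sensing costs. Then:

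1. Every $k$-resilient design costs at least $(k+1)\big(b(I)+c(J)\big)+\mu$.
2. When placed on links attaining $\mu$, the replicated design solves $\mathcal P_3$ if $k=0$ or $d=1$, and the merged design solves it if $k=1$.
3. If all links cost the same, then for every $k$ the replicated design is cheapest among the $k$-resilient designs with dedicated actuators. ◇

## IV. Illustrative Examples

All costs equal one unless stated otherwise. In Examples 2–4, $\bar E$ is diagonal with diagonal entries $\times$, and $\bar A=\bar A^\lambda$.

**Example 1 (The power grid of [1]).** The $16\times16$ pattern printed in [1, Sec. IV] has 13 pivots, with $I=\{12,14,16\}$ and $J=\{2,5,8\}$. For $k=1$, the design reported there as optimal has six loops. Keep one layer, and replace the other by one actuator on $\{12,14,16\}$ linked to one sensor on $\{2,5,8\}$. By Theorem 1, the result is 1-resilient. It has the same actuation and sensing costs, and uses four links instead of six.

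**Example 2 (The subproblems are solved, but the co-design is not).** Let $k=1$ and
$$\bar A=\begin{bmatrix}\otimes&\times&0&0\\ \otimes&\otimes&0&0\\ 0&0&\otimes&\times\\ 0&0&\otimes&\otimes\end{bmatrix}.$$
The step differences are the two diagonal blocks. Their first columns are arbitrary, so Assumption 1 holds. The pivots are $(1,2)$ and $(3,4)$, giving $I=\{2,4\}$ and $J=\{1,3\}$.

Rows 2 and 4 can vanish, so a feasible $\bar B$ needs two entries in each. Likewise, $\bar C$ needs two entries in each of columns 1 and 3. The replicated $\bar B$ and $\bar C$ therefore do solve $\mathcal P_1$ and $\mathcal P_2$, as [1, Thms. 7 and 9] require.

The replicated design costs 12. Theorem 3, with $\bar Q=\bar A$ and singleton forts, shows that the optimum is 11.

**Example 3 (Restricting to dedicated devices does not repair the claim).** Let $k=1$ and
$$\bar A=\begin{bmatrix}\otimes&0&\times&\times\\ \times&\otimes&0&\times\\ 0&\times&\otimes&\times\\ \times&\times&\times&\otimes\end{bmatrix}.$$
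Take row 1 as the first step and the other rows as the second. The step differences are one row and one column, so Assumption 1 holds. No row has two zeros, so every triangle has size at most two, and every replicated design has at least four loops.

Three dedicated loops suffice. For $a=1,2,3$, let loop $a$ actuate state $a$ and sense state $a^+$, where $1^+=2$, $2^+=3$ and $3^+=1$. If loop $a$ fails, the other two form a layer for the triangle $(a,4),(4,a^+)$, and Lemma 1 applies. By Lemma 3, this design is optimal and its three actuators are feasible for $\mathcal P_1$. The latter contradicts [1, Thm. 6], which prescribes four.

**Example 4 (Costs, index-mates and maximality).** Let $k=0$ and
$$\bar A=\begin{bmatrix}\otimes&\times&0&0\\ \times&\otimes&\times&0\\ 0&\times&\otimes&\times\\ 0&0&\times&\otimes\end{bmatrix}.$$
This is a stair form satisfying Assumption 1, with the pivots on the superdiagonal and $d=1$. Assumption R holds with $\bar Q=\bar A$.

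Place a single loop that both actuates and senses state 1. For $M\in\mathcal M$, let $D_i$ be the principal minor on $\{i,\dots,4\}$, and put $D_5=1$. The closed-loop determinant is $D_1+gD_2$, where $g$ is a nonzero multiple of the gain. We have
$$D_i=M_{ii}D_{i+1}-M_{i,i+1}M_{i+1,i}D_{i+2},\qquad i=1,2,3,$$
so $D_1=D_2=0$ would force $D_5=0$. Hence this loop has no SSSFM, and it is optimal.

No triangle has $I=J=\{1\}$, because the trailing $3\times3$ block is singular when its diagonal is zero. Thus an optimal design need not be a layer. If actuating and sensing each cost $\omega>1$ at states 2, 3 and 4, then this loop still costs 3, whereas every layer costs at least $\omega+2$.

Finally, take row 2 as a first step and the other rows as a second. This stair form also satisfies Assumption 1 and has a pivot in each step, but it gives $d=2$. Maximality therefore cannot be dropped.

**Example 5 (Regularity).** Let $\bar E=0$, and let $\bar A$ be the $2\times2$ pattern with all entries $\times$. There is one step, Assumption 1 holds, and $d=1$. A realization is regular only when $A$ is nonsingular, so the empty design is already $k$-resilient. Maximality alone is therefore not enough.

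## V. Conclusions and Further Research

The design of [1] is always feasible, but the optimality theorem stated there is false. For homogeneous costs and under Assumption R, the design is optimal exactly when $k=0$ or $d\le1$. Under the fort condition of Theorem 3, one shared backup loop is an optimal protection against a single failure. We have not solved $\mathcal P_3$ for general patterns and costs. Even under the fort condition, we leave open the case $k\ge2$, $d\ge2$ with non-dedicated devices allowed.

## Appendix

Transposing all data exchanges actuators with sensors and preserves regularity. A triangle, read backwards, gives a triangle of the transposed pattern. Each statement proved below for actuators therefore also holds for sensors.

**Proof of Lemma 1.** Fix $M$, $B$ and $C$. Put a common gain $g$ on the $d$ loops, and gain zero on all other links. List the rows and columns of the triangle first. Then
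$$M+BKC=\begin{bmatrix}T&*\\ *&M_0+gB_0C_0\end{bmatrix},$$
where $T$ is lower triangular with nonzero diagonal, and only the last block depends on $g$. The coefficient of $g^d$ in the determinant is $\det T\,\det B_0\,\det C_0\neq0$. Hence the determinant is nonzero for some real $g$. ∎

**Proof of Theorem 1.** A layer satisfies Lemma 1, since its $B_0$ and $C_0$ have exactly one nonzero entry in each row and column. Each failure affects at most one loop, so one of the $k+1$ layers stays intact.

View the merged design as $k-1$ layers together with a group of $d+1$ loops, namely one layer and the shared loop. If one of the $k-1$ layers is intact, we are done. Otherwise the group suffers at most one failure. It then retains either its whole layer, or $d-1$ dedicated loops and the shared loop.

In the latter case, the $d-1$ dedicated columns of $B_0$ are independent and all vanish at one state of $I$, where the shared column is nonzero. Thus $B_0$ is nonsingular, and likewise $C_0$. Lemma 1 applies.

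Merging leaves the number of entries in each row of $\bar B$ and each column of $\bar C$ unchanged, and it removes $d-1$ links of positive cost. ∎

**Proof of Proposition 1.** In case 1, obtain $\bar Q$ from $\bar A^\lambda$ by replacing every $\otimes$ with $\times$. In case 2, take $\bar Q=\bar A^\lambda$. As in [8, Prop. 1], we write $M\in[\bar Q]$ as $A-E$, entry by entry.

- If $M_{ij}=m\ne0$, let $(A_{ij},E_{ij})$ be $(m,0)$ when $\bar E_{ij}=0$, be $(0,-m)$ when $\bar A_{ij}=0$, and be $(2m,m)$ otherwise.
- If $M_{ij}=0$, use $(1,1)$ when both symbols are nonzero, and $(0,0)$ otherwise.

The hypotheses make these choices admissible, and the resulting pair is regular. Hence $[\bar Q]\subseteq\mathcal M$, which settles case 2.

For case 1, let $(i_a,j_a)_{a\le s}$ be a triangle of $\bar Q$, and let $U_a$ be the union of the supports of rows $i_1,\dots,i_a$. Then $j_a\in U_a\setminus U_{a-1}$. Order the columns so that every $U_a$ is an initial segment. Make each of the rows $i_1,\dots,i_{s-1}$ a step, with $\ell_a=|U_a|$, and put all other rows in a last step with $\ell_s=n$. This stair form has $s$ nonzero step differences, so $s\le r$. ∎

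**Proof of Lemma 2.** For part 1, consider one column on one fort. If it contains a $\otimes$ or at least two $\times$'s, choose one such entry to be minus the sum of the others, and set the other entries not marked $0$ to one. The chosen value is nonzero when there are two or more $\times$'s, so this is admissible. The only other possibility is that the column vanishes on the fort. Disjoint forts involve disjoint entries, so these choices are compatible.

For part 2, the set of all rows is not a fort. Hence some column $j_n$ has a single nonzero symbol, which is a $\times$, in some row $i_n$. Remove that row and repeat with the remaining rows, obtaining $(i_{n-1},j_{n-1}),\dots,(i_1,j_1)$. By construction, $\bar Z_{i_aj_{a'}}=0$ for $a<a'$. ∎

**Proof of Lemma 3.** For part 1, delete at most $k$ actuators, and let $B'$ realize the linked actuators that remain. If $v\ne0$ and $v^{\mathsf T}[M\ \ B']=0$, then $v^{\mathsf T}(M+BKC)=0$ for every surviving gain, because unlinked actuators have zero rows in $K$. This contradicts resilience.

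For part 2, suppose that $\bar B$ has fewer than $d+k$ nonzero columns. Deleting at most $k$ of them leaves a pattern $\bar B'$ with at most $d-1$ nonzero columns. A triangle of $[\bar Q\ \ \bar B']$ has at most $r$ positions in $\bar Q$ and at most $d-1$ in $\bar B'$, so its size is less than $n$. By Lemma 2, this pattern has a fort, and hence a realization with dependent rows. Since $[\bar Q]\subseteq\mathcal M$, the pattern $\bar B$ is infeasible. ∎

**Proof of Theorem 2.** By Lemma 3, a $k$-resilient design has at least $d+k$ nonzero linked actuators and at least $d+k$ nonzero linked sensors. Each link meets one actuator, so there are also at least $d+k$ links. The cost is therefore at least $(d+k)(b+c+w)$. If $k=0$ or $d=1$, the replicated design attains this bound. Otherwise Theorem 1 gives a cheaper design.

When the bound is attained, each of $\bar B$, $\bar C$ and $\bar K$ has exactly $d+k$ nonzero entries. The devices in use are then dedicated, and the links pair them one to one. By Lemma 3, $\bar B$ and $\bar C$ are feasible for $\mathcal P_1$ and $\mathcal P_2$ and have the least possible number of entries. ∎

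**Proof of Theorem 3.** Consider a $k$-resilient design. At least $k+1$ linked actuators have an entry in each $F_i$. Otherwise we could delete them all, and $F_i$ would be a fort of $[\bar Q\ \ \bar B']$, where $\bar B'$ consists of the remaining linked actuators. This would contradict part 1 of Lemmas 2 and 3. The forts are disjoint, and each entry in $F_i$ costs at least $b_i$. Hence actuation costs at least $(k+1)b(I)$, and likewise sensing costs at least $(k+1)c(J)$.

By Lemma 2, some $M\in[\bar Q]$ has $d$ independent left null vectors, so $\operatorname{rank}M\le n-d$. Suppose that the design does not contain $d+k$ pairwise disjoint links. König's theorem states that a maximum matching and a minimum vertex cover of a bipartite graph have the same size [15, Thm. 2.1.1]. Thus at most $d+k-1$ devices meet all the links.

Delete $k$ of these devices, or all of them if there are fewer. Every surviving gain is then supported on at most $d-1$ rows and columns in total, and so has rank at most $d-1$. This makes $M+BKC$ singular for every such gain, a contradiction. The links therefore cost at least $\mu$, which proves part 1.

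Each design named in part 2 has exactly $d+k$ loops and attains the bound. For part 3, a dedicated actuator meets at most one $F_i$. The first paragraph then gives at least $(k+1)d$ linked actuators, and hence at least $(k+1)d$ links. The replicated design attains all three lower bounds. ∎
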